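\documentclass{article}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\spn}{\operatorname{sp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Tu}{\mathcal{T}_{\mathrm{upd}}}
\newcommand{\Ts}{\mathcal{T}_{\mathrm{skip}}}
\newcommand{\DR}{\mathcal{DR}}
\newcommand{\alg}{\mathrm{alg}}
\newcommand{\tv}{\mathrm{tv}}

\title{A Short Proof of a Corrected Dynamic Regret Bound for Time-varying MDPs with Intermittent Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We revisit the dynamic regret of an agent that controls a time-varying Markov decision process (TVMDP) while observing and replanning only at selected times. Musavi and Ornik stated a bound on this regret in terms of estimation error, temporal drift and mixing. Their theorem is false as printed: in a two-state example the bound is zero, while the regret grows linearly with the horizon. We give a short, self-contained proof of a corrected theorem with the same geometric decay rates. The correction consists of four changes, and we show by example that none of them can be undone. The proof rests on one elementary lemma, which compares the optimal values with an arbitrary sequence of functions through its Bellman residuals. This lemma handles both update times and skip intervals.

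\section{Introduction}

We consider an agent in a drifting environment that can afford to observe the state, refit its model and replan only occasionally. Between updates it applies an old policy to an old observation. Musavi and Ornik~\cite{MO} formalized this as a skip-update algorithm, and their main theorem bounds its regret against a fully informed controller. The question addressed here is:

\begin{center}
\emph{What is the most direct route from mixing to a valid regret bound for this algorithm?}
\end{center}

\noindent
The use of mixing to control planning errors is classical. Overlap conditions yield span contraction of Bellman operators~\cite{Put}, and Alden and Smith~\cite{AS} showed that an ergodic coefficient acts like a discount factor in rolling-horizon planning. Zhang, Nakahira and Qu~\cite{ZNQ} bound the dynamic regret of planning with imperfect forecasts. They combine a contraction theorem for composed Bellman operators with a perturbation estimate, passing through an intermediate planner that has exact forecasts.

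\medskip\noindent
The argument of~\cite{MO} imports a multi-stage error lemma from~\cite{ZNQ} without proof. For skip intervals it also constructs a padded, time-shifted MDP and identifies its values by a further induction. A sequel~\cite{MPHSO} treats a variant of the algorithm and, according to the outline in its main text, again adapts~\cite{ZNQ}. Its bound contains a state-mismatch term and a factor $2$ that are absent from~\cite{MO}, so it anticipates two of our four changes. It keeps the mixing hypothesis of~\cite{MO}.

\paragraph{Our Contribution.}
Theorem~1 of~\cite{MO} cannot be proved as printed, because it is false (Proposition~\ref{prop:false}). We prove a corrected version, Theorem~\ref{th:main}, for every mixing length, update schedule and exploration weight. It comes in two forms. One tracks the drift across each skip interval. The other retains the printed bound verbatim and adds two terms that were lost in its derivation.

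\medskip\noindent
The simplification is to compare the optimal values with an \emph{arbitrary} sequence of functions, charging every discrepancy to its Bellman residual in the true model (Lemma~\ref{lem:helper}). One induction then replaces the contraction theorem, the perturbation estimate and their combination. The comparison sequence need not come from an MDP on the same time interval, so the time-shifted MDP and its lemma also disappear. No external result is invoked.

\medskip\noindent
The ingredients are familiar. Bounding a difference of maxima by means of the two greedy policies is the standard step in span contraction~\cite{Put} and in error propagation for approximate value iteration~\cite{Mun}. The regret identity~\eqref{eq:telescope} is the performance difference identity~\cite{KL}. The split into update and skip times, the first step of Lemma~\ref{lem:update}, and the idea of shifting time are taken from~\cite{MO}.

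\medskip\noindent
Section~\ref{sec:setting} describes the model and the algorithm, and Section~\ref{sec:regret} states the results. Appendices~\ref{app:helper}--\ref{app:skip} contain the proof. The counterexamples, on which the proof does not depend, are in Appendix~\ref{app:examples}.

\paragraph{Notation.}
For a function on a finite set, $\spn(f):=\max f-\min f$, with both extrema taken over its whole domain. For distributions $\mu,\nu$, write $\mu f:=\sum_x\mu(x)f(x)$ and $\|\mu-\nu\|_{\tv}:=\frac12\sum_x|\mu(x)-\nu(x)|$. Subtracting from $f$ the midpoint of its range gives
\begin{equation}\label{eq:tv}
|\mu f-\nu f|\le\|\mu-\nu\|_{\tv}\,\spn(f).
\end{equation}
For controlled kernels, put $(Pf)(s,a):=\sum_{s'}P(s'\mid s,a)f(s')$ and $\|P-P'\|:=\max_{s,a}\|P(\cdot\mid s,a)-P'(\cdot\mid s,a)\|_{\tv}$. Averaging and~\eqref{eq:tv} give, respectively,
\begin{equation}\label{eq:span}
\spn(Pf)\le\spn(f),\qquad \spn\big((P-P')f\big)\le2\|P-P'\|\,\spn(f).
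\end{equation}
A map $\pi:\cS\to\cA$ is \emph{greedy} for $q$ if $\pi(s)$ maximizes $q(s,\cdot)$ for every $s$.

\section{Problem Setting}\label{sec:setting}

The TVMDP has finite state and action sets $\cS,\cA$, known rewards $r_t$, and unknown kernels $P_t$ for $0\le t<T$. The agent knows numbers $\varepsilon_t$ that bound the entries of $P_{t+1}-P_t$ in absolute value. The optimal values are given by
\[
V^\star_T\equiv0,\qquad Q^\star_t=r_t+P_tV^\star_{t+1},\qquad V^\star_t=\max_aQ^\star_t(\cdot,a),
\]
and we fix an optimal policy $\pi^\star$ with $\pi^\star_t$ greedy for $Q^\star_t$.

\medskip\noindent
The times $0,\dots,T-1$ are partitioned into update times $\Tu\ni0$ and skip times $\Ts$. \emph{In any expression indexed by $t$, the letter $\tau$ denotes the last update time not exceeding $t$.}

\subsection{Algorithm Description}

\subsubsection{Estimation}

At an update time $\tau$, the agent maximizes the likelihood of the transitions recorded at earlier updates, subject to the drift bounds~\cite{OT}. Any maximizer may be used. This produces a kernel $\hat P_\tau$ and uncertainty forecasts $\mathrm{u}_{\tau+h\mid\tau}:\cS\times\cA\to[0,\infty)$. Our upper bounds hold for arbitrary kernels and nonnegative forecasts.

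\subsubsection{Planning}

Fix $\beta\ge0$ and $\bar H\ge1$, and let $H_\tau:=\min\{\bar H,T-\tau\}$. Starting from $\hat W_{\tau,H_\tau}\equiv0$, the agent computes, for $h=H_\tau-1,\dots,0$,
\begin{equation}\label{eq:plan}
\hat Z_{\tau,h}=r_{\tau+h}+\beta\,\mathrm{u}_{\tau+h\mid\tau}+\hat P_\tau\hat W_{\tau,h+1},
\qquad
\hat W_{\tau,h}=\max_a\hat Z_{\tau,h}(\cdot,a).
\end{equation}
It chooses $\pi^\alg_\tau$ greedy for $\hat Z_{\tau,0}$. Until the next update it keeps $\pi^\alg_t:=\pi^\alg_\tau$ and plays $a_t=\pi^\alg_\tau(s_\tau)$.

\medskip\noindent
This follows the proofs in~\cite{MO}, where $a_\tau$ is greedy for the new plan, so that the estimate must precede the action. The pseudocode there acts before replanning, stores $s_{\tau+1}$, and caps the horizon at $T-1-\tau$. Our first counterexample covers that version too.

\subsection{Dynamic Regret Objective}

Write $\E_s$ for expectation along the algorithm's trajectory from $s_0=s$. The quantity to be bounded is
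\[
\DR(T):=\max_{s}\Big(V^\star_0(s)-\E_s\sum_{t=0}^{T-1}r_t(s_t,a_t)\Big).
\]

\section{Regret Analysis}\label{sec:regret}

Let $G_t(s,a):=V^\star_t(s)-Q^\star_t(s,a)$. Given the past and $a_t$, the state $s_{t+1}$ has law $P_t(\cdot\mid s_t,a_t)$. Hence $\E_sG_t(s_t,a_t)=\E_s[V^\star_t(s_t)-r_t(s_t,a_t)-V^\star_{t+1}(s_{t+1})]$, and summing over $t$ gives
\begin{equation}\label{eq:telescope}
\DR(T)=\max_s\E_s\sum_{t=0}^{T-1}G_t(s_t,a_t).
\end{equation}
We control these gaps by mixing.

\begin{definition}[Overlap coefficient]
Fix $m\ge1$. For a sequence $\pi$ of maps $\cS\to\cA$, let $\mu^\pi_{t,s}$ be the law of the state at time $t+m$ when $\pi$ is followed in the true TVMDP from state $s$ at time $t$. Set
\[
\eta_t(\pi,\pi'):=\min_{s,s'}\sum_x\min\{\mu^\pi_{t,s}(x),\mu^{\pi'}_{t,s'}(x)\}
=1-\max_{s,s'}\|\mu^\pi_{t,s}-\mu^{\pi'}_{t,s'}\|_{\tv}.
\]
\end{definition}

\begin{assumption}[Mixing, as in~\cite{ZNQ}]\label{ass:mix}
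There are $m\ge1$ and $\eta\in(0,1]$ such that $\eta_t(\pi,\pi^\star)\ge\eta$ for every $\pi$ and all $0\le t\le T-m$.
\end{assumption}

\noindent
In~\cite{MO} this inequality is required only for $\pi=\pi^\alg$. We call that the \emph{weak mixing condition}. Under either hypothesis, put $\alpha:=1-\eta$ and $w_j:=\alpha^{\lfloor j/m\rfloor}$, with $0^0=1$.

\medskip\noindent
The bound of~\cite{MO} is built from
\begin{gather*}
\tilde V:=\max_k\spn(V^\star_k),\qquad
\tilde W_\tau:=\max_h\spn(\hat W_{\tau,h}),\\
\hat\varepsilon_{\tau,h}:=\|P_{\tau+h}-\hat P_\tau\|,\qquad
\hat\delta_{\tau,h}:=\beta\max_{s,a}\mathrm{u}_{\tau+h\mid\tau}(s,a),\\
\bar e_{\tau,k}:=\|P_k-P_\tau\|\,\tilde V+\max_s\spn\big(r_k(s,\cdot)-r_\tau(s,\cdot)\big).
\end{gather*}
After merging its block sums, and indexing the drift terms as in Lemma~3 of that paper, the bound reads
\[
B:=\sum_{t=0}^{T-1}\big(w_{H_\tau-1}\tilde V+\hat E_\tau\big)+\sum_{t\in\Ts}\big(w_{T-t}\tilde V+\bar E_t\big),
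\]
where
\begin{align*}
\hat E_\tau&:=\hat\delta_{\tau,0}+\hat\varepsilon_{\tau,0}\tilde V+2\sum_{h=1}^{H_\tau-1}w_{h-1}\big(\hat\varepsilon_{\tau,h}\tilde W_\tau+\hat\delta_{\tau,h}\big),\\
\bar E_t&:=\bar e_{\tau,t}+2\sum_{j=0}^{T-t}w_j\,\bar e_{\tau,\tau+j}.
\end{align*}
Theorem~1 of~\cite{MO} asserts that weak mixing implies $\DR(T)\le B$. Since $B$ depends on the data, we state our bounds in expectation. In all our counterexamples $B$ is deterministic.

\medskip\noindent
The corrected theorem uses three more quantities:
\begin{align*}
\bar E'_t&:=\sum_{j=0}^{T-t-1}w_j\Big(2\|P_{t+j}-P_{\tau+j}\|\,\tilde V+\spn(r_{t+j}-r_{\tau+j})\Big),\\
\sigma_t&:=\max_s\Big(\spn\big(r_t(s,\cdot)\big)+\max_{a,a'}\|P_t(\cdot\mid s,a)-P_t(\cdot\mid s,a')\|_{\tv}\,\tilde V\Big),\\
M_t&:=\sigma_t\,\one\{\pi^\alg_\tau(s_t)\ne\pi^\alg_\tau(s_\tau)\}.
\end{align*}

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass:mix}, the skip-update algorithm satisfies
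\begin{equation}\label{eq:main}
\DR(T)\le\max_s\E_s\Big[\sum_{t=0}^{T-1}\big(w_{H_\tau-1}\tilde V+\hat E_\tau+\hat\varepsilon_{\tau,0}\tilde V\big)
+\sum_{t\in\Ts}\big(w_{T-t}\tilde V+\bar E'_t+M_t\big)\Big],
\end{equation}
and also
\begin{equation}\label{eq:verbatim}
\DR(T)\le\max_s\E_s\Big[B+\sum_{t\in\Tu}\hat\varepsilon_{t,0}\tilde V+\sum_{t\in\Ts}\sigma_t\Big].
\end{equation}
\end{theorem}

\noindent
Inequality~\eqref{eq:main} departs from the printed theorem in four places, and each departure is needed.

\begin{proposition}\label{prop:false}
The inequality $\DR(T)\le B$ can fail, even under Assumption~\ref{ass:mix}. Moreover, \eqref{eq:main} becomes false after any one of the following modifications:
\begin{enumerate}
\item[(i)] deleting $M_t$;
\item[(ii)] replacing Assumption~\ref{ass:mix} by the weak mixing condition;
\item[(iii)] replacing $\bar E'_t$ by $\bar E_t$;
\item[(iv)] deleting the additional term $\hat\varepsilon_{\tau,0}\tilde V$.
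\end{enumerate}
\end{proposition}

\noindent
The theorem is proved in Appendix~\ref{app:main} and the proposition in Appendix~\ref{app:examples}. The terms of~\eqref{eq:main} can be read as follows.
\begin{itemize}
\item \textbf{Update-time error.} This is the printed error with the coefficient of $\hat\varepsilon_{\tau,0}\tilde V$ raised from $1$ to $2$. The difference comes from the factor $2$ in~\eqref{eq:span}, which is missing in~\cite{MO}. The geometric decay requires the later stages of each plan to mix with $\pi^\star$. Those stages are never executed, so weak mixing says nothing about them.

\item \textbf{Drift during skip intervals.} The term $\bar E'_t$ compares the future seen from $t$ with the future seen from $\tau$, stage by stage. Suppose $\|P_{k+1}-P_k\|\le\varepsilon$ and $\spn(r_{k+1}-r_k)\le\delta$ for all $k$. The triangle inequality and $\sum_jw_j\le m/\eta$ then give
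\[
\bar E'_t\le\frac m\eta\,(t-\tau)\,(2\varepsilon\tilde V+\delta).
\]
Thus the drift cost of a step is linear in the time since the last update and in the rate of variation. This is the dependence announced in~\cite{MO}.

\item \textbf{Stale observations.} The term $M_t$ is charged only when the old observation changes the action. It persists in a stationary environment. The quantity $\sigma_t$ is the estimate obtained for term~(III) in Appendix~D of~\cite{MO}, maximized over states. That term is left out of the final sum there.
\end{itemize}

\begin{thebibliography}{9}

\bibitem{AS}
J.~M. Alden and R.~L. Smith.
Rolling horizon procedures in nonhomogeneous Markov decision processes.
\emph{Operations Research}, 40:S183--S194, 1992.

\bibitem{KL}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}, 2002.

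\bibitem{Mun}
R.~Munos.
Error bounds for approximate value iteration.
In \emph{AAAI Conference on Artificial Intelligence}, 2005.

\bibitem{MO}
N.~Musavi and M.~Ornik.
Dynamic regret in time-varying MDPs with intermittent information.
arXiv:2604.13255, 2026.

\bibitem{MPHSO}
N.~Musavi, G.~Puthumanaillam, R.~Hernandez, W.~Schafer, and M.~Ornik.
When should a robot replan? Regret-guided update scheduling in time-varying MDPs.
arXiv:2606.16972, 2026.

\bibitem{OT}
M.~Ornik and U.~Topcu.
Learning and planning for time-varying MDPs using maximum likelihood estimation.
\emph{Journal of Machine Learning Research}, 22(35):1--40, 2021.

\bibitem{Put}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\bibitem{ZNQ}
Z.~Zhang, Y.~Nakahira, and G.~Qu.
Predictive control and regret analysis of non-stationary MDP with look-ahead information.
\emph{Transactions on Machine Learning Research}, 2025. arXiv:2409.08434.

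\end{thebibliography}

\appendix

\section{Helper Lemma}\label{app:helper}

\begin{lemma}[Comparison with an arbitrary sequence]\label{lem:helper}
Let Assumption~\ref{ass:mix} hold, and let $t,N\ge0$ with $t+N\le T$. Take any functions $q_0,\dots,q_{N-1}$ on $\cS\times\cA$ and any function $f_N$ on $\cS$. For $j<N$ define
\[
f_j:=\max_aq_j(\cdot,a),\qquad g_j:=r_{t+j}+P_{t+j}f_{j+1}-q_j,
\]
and put $R:=\sum_{j<N}w_j\spn(g_j)+w_N\spn(V^\star_{t+N}-f_N)$. Then
\begin{enumerate}
\item[(a)] $\spn(V^\star_t-f_0)\le R$;
\item[(b)] if $N\ge1$, then $G_t(s,a)\le f_0(s)-q_0(s,a)+R$ for all $s,a$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $N$. For $N=0$, (a) is an equality. Let $N\ge1$, let $\rho_j$ be greedy for $q_j$, and put $D_j:=V^\star_{t+j}-f_j$ and $F_j:=Q^\star_{t+j}-q_j$. For $j<N$, the definitions give
\begin{equation}\label{eq:sandwich}
F_j=g_j+P_{t+j}D_{j+1},\qquad
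F_j\big(s,\rho_j(s)\big)\le D_j(s)\le F_j\big(s,\pi^\star_{t+j}(s)\big).
\end{equation}
Fix $s,s',a$ and apply~\eqref{eq:sandwich} for $n:=\min\{m,N\}$ consecutive steps:
\[
D_0(s')\le\sum_{j<n}\max g_j+\mu D_n,\qquad
F_0(s,a)\ge\sum_{j<n}\min g_j+\nu D_n.
\]
Here $\mu$ and $\nu$ are laws of the state at time $t+n$ in the true TVMDP. The first starts from $s'$ and follows $\pi^\star$. The second starts from $s$, plays $a$, and then follows $\rho_1,\dots,\rho_{n-1}$.

We have $\|\mu-\nu\|_{\tv}\le w_n$, by Assumption~\ref{ass:mix} if $n=m$, and because $w_n=1$ otherwise. Subtracting and using~\eqref{eq:tv},
\[
D_0(s')-F_0(s,a)\le\sum_{j<n}\spn(g_j)+w_n\spn(D_n)\le R.
\]
The last step applies (a) to the remaining $N-n$ stages. It uses $w_j=1$ for $j<n$ and $w_nw_{j-n}=w_j$ for $n\le j\le N$.

Taking $s'=s$ gives (b). Taking $a=\rho_0(s)$, for which $F_0(s,a)\le D_0(s)$, gives (a).
\end{proof}

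\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Each of the next two lemmas uses one application of Lemma~\ref{lem:helper}. They hold at every state and for every realization of the estimates.

\begin{lemma}\label{lem:update}
For $\tau\in\Tu$ and all $s$,
\[
G_\tau\big(s,\pi^\alg_\tau(s)\big)\le w_{H_\tau-1}\tilde V+\hat E_\tau+\hat\varepsilon_{\tau,0}\tilde V.
\]
\end{lemma}

\begin{lemma}\label{lem:skip}
For $t\in\Ts$ and all $s,a$,
\[
G_t(s,a)\le G_\tau(s,a)+w_{T-t}\tilde V+\bar E'_t.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We bound each summand of~\eqref{eq:telescope}. At an update time, Lemma~\ref{lem:update} applies directly. At a skip time, \eqref{eq:tv} shows that $Q^\star_t(s,\cdot)$, and hence $G_t(s,\cdot)$, has span at most $\sigma_t$. Together with Lemma~\ref{lem:skip}, this gives
\[
G_t(s_t,a_t)\le G_t\big(s_t,\pi^\alg_\tau(s_t)\big)+M_t
\le G_\tau\big(s_t,\pi^\alg_\tau(s_t)\big)+w_{T-t}\tilde V+\bar E'_t+M_t.
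\]
Applying Lemma~\ref{lem:update} at the state $s_t$ and summing proves~\eqref{eq:main}.

Since $\min_aG_t(s,a)=0$, we also have $G_t(s_t,a_t)\le\sigma_t$. Using this estimate at skip times instead proves~\eqref{eq:verbatim}, because every term of $B$ is nonnegative.
\end{proof}

\section{Regret at Update Steps}\label{app:update}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
By~\eqref{eq:plan},
\[
Q^\star_\tau-\hat Z_{\tau,0}
=-\beta\,\mathrm{u}_{\tau\mid\tau}+(P_\tau-\hat P_\tau)V^\star_{\tau+1}+\hat P_\tau\big(V^\star_{\tau+1}-\hat W_{\tau,1}\big).
\]
Since $\pi^\alg_\tau$ is greedy for $\hat Z_{\tau,0}$ and $\mathrm{u}\ge0$, we obtain from~\eqref{eq:span}
\[
G_\tau\big(s,\pi^\alg_\tau(s)\big)\le\spn\big(Q^\star_\tau-\hat Z_{\tau,0}\big)
\le\hat\delta_{\tau,0}+2\hat\varepsilon_{\tau,0}\tilde V+\spn\big(V^\star_{\tau+1}-\hat W_{\tau,1}\big).
\]
Apply Lemma~\ref{lem:helper}(a) at time $\tau+1$, with $N=H_\tau-1$, $q_j=\hat Z_{\tau,j+1}$ and $f_N=0$. The residuals are $g_{h-1}=(P_{\tau+h}-\hat P_\tau)\hat W_{\tau,h+1}-\beta\,\mathrm{u}_{\tau+h\mid\tau}$, so
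\[
\spn\big(V^\star_{\tau+1}-\hat W_{\tau,1}\big)
\le\sum_{h=1}^{H_\tau-1}w_{h-1}\big(2\hat\varepsilon_{\tau,h}\tilde W_\tau+\hat\delta_{\tau,h}\big)+w_{H_\tau-1}\tilde V.
\]
The last two displays imply the claim.
\end{proof}

\section{Regret During Skip Intervals}\label{app:skip}

\begin{proof}[Proof of Lemma~\ref{lem:skip}]
Apply Lemma~\ref{lem:helper}(b) at time $t$, with $N=T-t$, $q_j=Q^\star_{\tau+j}$ and $f_N=V^\star_{\tau+N}$. Then $f_0(s)-q_0(s,a)=G_\tau(s,a)$ and $\spn(V^\star_T-f_N)\le\tilde V$. The residuals are
\[
g_j=r_{t+j}-r_{\tau+j}+(P_{t+j}-P_{\tau+j})V^\star_{\tau+j+1},
\]
so~\eqref{eq:span} gives $\sum_{j<N}w_j\spn(g_j)\le\bar E'_t$.
\end{proof}

\section{Proof of Proposition~\ref{prop:false}}\label{app:examples}

All four examples have $\cS=\{0,1\}$, $\beta=0$ and $m=1$. In each, the right-hand side of~\eqref{eq:main} equals $B$ after the modification in question, and we show that $\DR(T)>B$.

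\paragraph{(i) Stale observations.}
Let $\cA=\{0,1\}$, $r_t(s,a)=\one\{a=s\}$, $\Tu=\{0\}$ and $T\ge3$. Let every $P_t(\cdot\mid s,a)$ be uniform. All overlap coefficients equal $1$, so Assumption~\ref{ass:mix} holds.

Whatever the estimate is, $V^\star_t\equiv T-t$ and $\hat W_{0,h}\equiv H_0-h$. Thus $\tilde V=\tilde W_0=0$. The rewards do not vary in time, so $B=0$.

For $t\ge1$, however, $s_t$ is uniform and independent of $a_t=s_0$. Hence $\DR(T)=(T-1)/2$. Here $\sigma_t=1$ and $\E_sM_t=1/2$, so~\eqref{eq:main} holds with equality.

This example does not depend on the estimator, on tie-breaking, or on timing conventions. Any agent that does not see $s_t$ before acting loses $1/2$ in expectation at that step. Revealing $s_1$ as well therefore leaves regret at least $(T-2)/2$.

\medskip\noindent
In the next two examples the actions are numbers in $[0,1]$, the kernel is $P(1\mid s,a)=a$ at all times, and the agent takes $\hat P_\tau=P$. We will see that it then plays only actions in $\{0,1\}$, whose outcomes are certain. So $P$ has likelihood one at every update and is a legitimate estimate. Consequently $\hat\varepsilon_{\tau,h}=\hat E_\tau=0$.

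\paragraph{(ii) Weak mixing.}
Let $\cA=\{0,\frac12,1\}$, $T=10n$ and $\bar H=9$, and update at every time. In terms of the phase $p=t\bmod10$, set
\[
\begin{array}{ll}
r_t(s,1)=1,\quad r_t(s,\tfrac12)=0 & \text{for } p=0 \text{ and both } s,\\[2pt]
r_t(0,0)=0,\quad r_t(1,0)=-(3+p) & \text{for } 1\le p\le9,\\[2pt]
r_t(1,1)=0 & \text{for } 1\le p\le8.
\end{array}
\]
All other rewards are $-100$. Thus leaving state $1$ becomes steadily more expensive, and is effectively forced at phase $9$.

In any backward recursion started from zero, let $d$ be the value of state $0$ minus that of state $1$, and let $d'$ be this difference one step later. Inductively $0\le d\le12$, no pair with reward $-100$ is chosen, and
\[
d=0\ \ (p=0),\qquad d=\min\{3+p,d'\}\ \ (1\le p\le8),\qquad d=12\ \ (p=9).
\]
If the recursion includes phase $9$ of the current block, then at phases $p\ge1$ we have $d=3+p$, and action $0$ is the unique maximizer in both states. This applies to $\pi^\star$ and to every plan made at a phase $p\ge1$. In particular $\tilde V=12$.

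A plan made at phase $0$ ends with phase $8$. It finds $d=0$ at phase $1$, and so chooses action $1$. The true difference at phase $1$ is $4$. Up to a common constant, action $1$ is therefore worth $1-4=-3$, while the optimal action $\frac12$ is worth $-2$. Hence $\DR(T)=n$.

The overlap of $\pi^\alg$ and $\pi^\star$ is $\frac12$ at phase $0$ and $1$ at all other phases. Weak mixing thus holds with $\eta=\frac12$. But for $n\ge48$,
\[
B=12\sum_{t=0}^{T-1}2^{1-H_t}\le12\Big(\frac{10n}{256}+2\Big)<\frac n2+24\le n.
\]

\paragraph{(iii) The drift term.}
Let $\cA=\{0,\frac12\}$, so that Assumption~\ref{ass:mix} holds with $\eta=\frac12$. Let $\bar H=T=10n$, update when $t\equiv0$ or $1\pmod{10}$, and set
\[
r_t(s,a)=4s\,\one\{10\text{ divides }t\}-2a.
\]
For $t<T$ we have $V^\star_t(1)-V^\star_t(0)=4\cdot\one\{10\text{ divides }t\}$, so $\tilde V=4$. Action $\frac12$ beats action $0$ by $1$ at the times $9,19,\dots,T-11$, and loses by $1$ at all other times. The plans are exact, so $\pi^\alg_\tau\equiv0$ at every update. Hence $M_t=0$ and $\DR(T)=n-1$.

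The differences $r_k-r_\tau$ do not depend on the action, so $\bar E_t=0$. Since $H_\tau\ge T-t$,
\[
B\le4\sum_{t=0}^{T-1}\big(2^{-(T-t-1)}+2^{-(T-t)}\big)\le12,
\]
which is less than $\DR(T)$ for $n\ge14$.

It would not suffice to take the reward span in $\bar e_{\tau,k}$ over all pairs $(s,a)$. At a skip time we have $r_t=r_\tau=r_{\tau+j}$ for $0\le j\le8$. The enlarged $\bar E_t$ is therefore at most $8\sum_{j\ge9}2^{-j}=1/32$, and the bound is at most $12+n/4$.

\paragraph{(iv) The factor $2$.}
Let $\cA=\{0,1\}$ and $\bar H=3$, and update at every time. With $c_t(a):=\frac14\one\{a\equiv t\pmod2\}$, set
\[
P_t(1\mid s,a)=c_t(a),\qquad r_t(s,a)=s+c_t(a),\qquad \hat P_t(1\mid s,a)=c_{t-1}(a).
\]
The agent thus plans with the exact kernel of the preceding step. This estimate is legitimate when $\varepsilon_t=1$, since earlier data then place no restriction on $\hat P_t$. Assumption~\ref{ass:mix} holds with $\alpha=\frac14$.

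Every nonterminal value function, true or planned, is larger by $1$ at state $1$ than at state $0$. Hence $\tilde V=\tilde W_t=1$. For $t\le T-2$, up to terms independent of $a$, the planner scores action $a$ as $c_t(a)+c_{t-1}(a)=\frac14$, while its true score is $2c_t(a)$. The planner may therefore choose the action with $c_t(a)=0$, which gives $\DR(T)=(T-1)/2$.

The errors $\hat\varepsilon_{t,h}$ for $h=0,1,2$ are $\frac14,0,\frac14$. Each time $t\le T-3$ thus contributes $\frac1{16}+\frac14+\frac18=\frac7{16}$ to $B$, and the last two times contribute $\frac12$ and $\frac54$. So $B=7(T+2)/16$, which is less than $\DR(T)$ for $T\ge23$. \qed

\end{document}
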